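# Maximally Permissive Coordination Supervisory Control – The Complexity of Sufficient and of Exact Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine how hard it is to check that the distributed synthesis of coordination control returns the supremal conditionally controllable and conditionally normal sublanguage. The plant consists of two subsystems and a coordinator, and the specification is given by a deterministic automaton. We treat the two sufficient conditions of Komenda, Masopust, and van Schuppen and the necessary and sufficient one. All three are EXPSPACE-complete if observations are complete or the specification is prefix-closed, and 2EXPSPACE-complete in general. The lower bounds hold for fixed plants with at most five coordinator events. They extend to every sufficient condition implied by the conjunction of the two known ones.

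## I. Introduction

Supervisory control [14] restricts a discrete-event system so that it meets a specification and does not block. If the system is a synchronous product of components, one would like to synthesize a supervisor for each component without building the product.

Coordination control, introduced in [10] and developed in [5], [6], [8], does this with the help of a coordinator whose alphabet contains the shared events. One supremal sublanguage is computed for the coordinator and one for each subsystem. The product of the local results always contains the supremal conditionally controllable and conditionally normal sublanguage. It may be strictly larger, however, so a test for equality is needed.

Komenda, Masopust, and van Schuppen [7] gave two sufficient conditions. The first asks that the local supervisors do not further restrict the coordinator events. The second asks that they are nonconflicting and that the intersection of their projections is controllable and normal. The authors consider the second impractical, even though the coordinator alphabet is expected to be small, and offer the first as the easy alternative. Their title sets the goal of a necessary and sufficient condition. Later work [4], [9] enforces the second condition by an additional supervisor, which always succeeds for prefix-closed specifications. To our knowledge, the complexity of neither condition has been determined.

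In this paper, we show that both conditions, and the necessary and sufficient one, have the following complexity in the size of the given automata.

| | prefix-closed specification | arbitrary specification |
|---|---|---|
| complete observations | EXPSPACE-complete | EXPSPACE-complete |
| partial observations | EXPSPACE-complete | 2EXPSPACE-complete |

The lower bounds apply to every sufficient condition that holds whenever both known conditions hold, so weakening the conditions cannot make them cheaper. Only the specification varies in our reductions, and the coordinator has four or five events. Under partial observations, the plant also has the observer property and is output control consistent, the two properties that settle the prefix-closed, completely observed case [6], [7]. For comparison, monolithic synthesis for two subsystems takes polynomial time under complete observations and exponential time under partial observations.

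The hardness result known to us within this framework is the NP-hardness of minimizing the coordinator alphabet [8]. Observation consistency, a plant-only condition for transferring observability and normality through projections, is undecidable in both of its forms [13], but it is a different condition from those studied here. The closest lower bounds are those of Masopust and Yin [11], who prove EXPSPACE-completeness of opacity and related properties using an unbounded number of components. Like them, we use the invalid-computation technique of Meyer and Stockmeyer [12]. The nested counters follow Stockmeyer [15]. Our contribution is to realize these techniques with a fixed plant, a conditionally decomposable specification and nonconflicting supervisors, and to prove matching upper bounds.

Sections II and III fix the notation and state the conditions. Section IV treats complete observations, Section V treats partial observations, and Section VI concludes. Auxiliary results are proved in the Appendix.

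## II. Preliminaries

Our terminology follows [2]. A *generator* $G$ is a deterministic finite automaton with a partial transition function. It generates $L(G)$ and marks $L_m(G)$. We write NFA for a nondeterministic finite automaton and $\overline M$ for the prefix closure of $M$. A *projection* erases the events outside its target alphabet, and we use the same symbol for it on every source alphabet. The synchronous product is denoted by $\|$. Languages $M_1,M_2$ are *nonconflicting* if $\overline{M_1\|M_2}=\overline{M_1}\|\overline{M_2}$.

Let $\Sigma_u$ and $\Sigma_o$ be the uncontrollable and the observable events, and let $Q$ be the projection onto $\Sigma_o$. For a prefix-closed $L$, a language $M\subseteq L$ is *controllable* with respect to $L$ if $\overline M\Sigma_u\cap L\subseteq\overline M$, and *normal* if $Q^{-1}Q(\overline M)\cap L=\overline M$. We call $M$ *CN* if it is both. The union of all CN sublanguages of $M\cap L$ is CN and is denoted by $\sup\mathrm{CN}(M,L)$. Under complete observations normality is automatic, and this language is computable in polynomial time [2].

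A projection $P$ is an *$L$-observer* if, whenever $s\in\overline L$ and $P(s)y\in P(L)$, there is $s'$ with $ss'\in L$ and $P(s')=y$. *Output control consistency* (OCC) constrains the events preceding an uncontrollable event [7], and so holds trivially if $\Sigma_u=\emptyset$.

EXPSPACE and 2EXPSPACE are the classes of problems decidable in space $2^{\mathrm{poly}(n)}$ and $2^{2^{\mathrm{poly}(n)}}$. All reductions run in polynomial time.

## III. Coordination Control Framework

Let $G_1,G_2$ be generators over $\Sigma_1,\Sigma_2$, and let the *coordinator* $G_k$ be a generator over $\Sigma_k$, where $\Sigma_1\cap\Sigma_2\subseteq\Sigma_k\subseteq\Sigma_1\cup\Sigma_2$. Let $P_k$ and $P_{i+k}$ be the projections onto $\Sigma_k$ and $\Sigma_{i+k}=\Sigma_i\cup\Sigma_k$. Put $L_k=L(G_k)$ and $L_i=L(G_i)\|L_k$.

A language $K$ is *conditionally decomposable* if $K=P_{1+k}(K)\|P_{2+k}(K)$. Every product $H_1\|H_2$ with $H_i\subseteq\Sigma_{i+k}^*$ has this property. Words over $\Sigma_{1+k}$ and $\Sigma_{2+k}$ with the same projection to $\Sigma_k$ can be merged. Hence, for $\{i,j\}=\{1,2\}$,

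$$P_k(H_1\|H_2)=P_k(H_1)\cap P_k(H_2),\qquad P_{i+k}(H_1\|H_2)=H_i\|P_k(H_j).\tag{1}$$

**Problem 1.** An *instance* consists of $G_1,G_2,G_k$, the sets $\Sigma_u,\Sigma_o$, and a generator marking a specification $K\subseteq L_m(G_1\|G_2\|G_k)$ such that $K$ and $\overline K$ are conditionally decomposable. The task is to decide a prescribed condition on the instance. ⋄

**Definition 2** ([7]). A language $M\subseteq K$ is *conditionally controllable and conditionally normal* if $P_k(M)$ is CN with respect to $L_k$ and $P_{i+k}(M)$ is CN with respect to $L(G_i)\|\overline{P_k(M)}$, for $i=1,2$. The largest such language exists and is denoted by $\sup\mathrm{cCN}$. ◁

The distributed synthesis of [7] computes the languages

$$\boxed{\;S_k=\sup\mathrm{CN}(P_k(K),L_k),\qquad S_i=\sup\mathrm{CN}(P_{i+k}(K),L_i'),\quad i=1,2,\;}$$

where $L_i'=L(G_i)\|\overline{S_k}$. Since $S_k$ is CN with respect to $L_k$, the language $L_i'$ is CN with respect to $L_i$. Put $I=P_k(S_1)\cap P_k(S_2)$. We study three conditions:

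- **(C1)** $S_k\subseteq P_k(S_i)$ for $i=1,2$.
- **(C2)** $S_1$ and $S_2$ are nonconflicting, and $I$ is CN with respect to $L_k$.
- **(C3)** $S_1\|S_2=\sup\mathrm{cCN}$.

**Theorem 3** ([7, Theorem 18, Corollary 20, and their proofs]). In every instance, $\sup\mathrm{cCN}\subseteq S_1\|S_2$, and each of (C1) and (C2) implies (C3). ∎

**Corollary 4.** Condition (C3) holds if and only if $S_1\|S_2$ is conditionally controllable and conditionally normal. In that case $I$ is CN with respect to $L_k$. If $K$ is prefix-closed, then (C2) and (C3) are both equivalent to $I$ being CN.

*Proof.* We have $\sup\mathrm{cCN}\subseteq S_1\|S_2\subseteq K$, and $P_k(S_1\|S_2)=I$ by (1). If $K$ is prefix-closed, then so are $S_1$ and $S_2$, and hence they are nonconflicting. ∎

**Definition 5.** A condition is *intermediate* if it implies (C3) and is implied by the conjunction of (C1) and (C2). ◁

The three conditions above are intermediate. Each reduction below maps positive inputs to instances satisfying both (C1) and (C2), and negative inputs to instances in which $I$ is not CN. By Corollary 4, it is then a reduction to every intermediate condition at once.

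The reductions start from Lemma 16. That lemma provides a fixed alphabet $\Theta\supseteq\{a,b\}$ and succinctly described languages $Z\subseteq\Theta^*$ for which it is hard to decide whether $Z$ is *full*. Here full means that the projection of $Z$ to $\{a,b\}$ is $\{a,b\}^*$. All other event names are outside $\Theta$, and all states of the plants are marked.

## IV. Verification with Complete Observations

**Theorem 6.** Under complete observations, (C1), (C2) and (C3) are decidable in EXPSPACE. Every intermediate condition is EXPSPACE-hard, even for prefix-closed specifications and a fixed plant with $|\Sigma_k|=4$ and $G_k=P_k(G_1)\|P_k(G_2)$.

*Proof.* The projections of $K$ have generators of exponential size, and hence generators for $S_k,S_1,S_2$ are computable in exponential time. Lemma 13 gives the upper bound.

For the lower bound, let $\Theta_\tau=\Theta\cup\{\tau\}$ and
$$\Sigma_1=\Theta_\tau\cup\{r,d,\#\},\quad \Sigma_2=\{c,g,d,\#\},\quad \Sigma_k=\{a,b,d,\#\},\quad \Sigma_u=\{d,\#\}.$$
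The plant is given by
$$L(G_1)=\overline{\#\Theta_\tau^*\,r\,d^+\#},\qquad L(G_2)=\overline{c^+\#\,d^+g\,\#},\qquad L_k=\overline{\#\{a,b\}^*d^+\#}.$$

Let $Z=\bigcap_{j=1}^pL_m(A_j)$, with $p\ge2$, be as in Lemma 16(a). Put $Z_j=L_m(A_j)\cup\tau^j\{a,b\}^*$ for $1\le j\le p$, and $Z_j=Z_p$ for $j>p$. Every $Z_j$ projects onto $\{a,b\}^*$, and $\bigcap_jZ_j=Z$. Define $K=H_1\|H_2$, where
$$H_1=\overline{\#\Theta_\tau^*\,r\,d^*}\ \cup\ \{\#z\,r\,d^j\#\mid j\ge1,\ z\in Z_j\},$$
$$H_2=\overline{c^+\#\,d^*}\ \cup\ \overline{\{c^i\#\,d^jg\,\#\mid i,j\ge1,\ \min(i,p)=\min(j,p)\}}.$$
Thus $K$ is prefix-closed and conditionally decomposable.

Although $H_1$ may need exponentially many states, $K$ has a generator of polynomial size. Indeed, every word of $K$ is a prefix of a word $c^i\#z\,r\,d^jg\,\#$. The generator counts $i$ up to $p$, runs only the automaton for $Z_i$ on $z$, and counts $j$ up to $p$. It allows $g$ if the counts agree, and then allows the last $\#$ if $z\in Z_i$.

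Both $H_1$ and $H_2\|L_k$ project onto $L_k$. By (1), $P_k(K)=L_k$ and $P_{i+k}(K)=H_i\|L_k$. Hence $S_k=L_k$.

The plant $G_2$ can leave $H_2$ only by the controllable event $g$. So $S_2=H_2\|L_k$ and $P_k(S_2)=L_k$.

The plant $G_1$ can leave $H_1$ only by the last $\#$. The event $r$ is controllable, and all events after it are uncontrollable. Thus $r$ can be allowed after $\#z$ exactly if $z$ belongs to every $Z_j$. This gives
$$S_1=\overline{\#\Theta_\tau^*}\cup\overline{\#Z\,r\,d^+\#}.$$

If $Z$ is full, then $P_k(S_1)=P_k(S_2)=S_k=L_k$, so (C1) and (C2) hold. Otherwise, take $x\in\{a,b\}^*\setminus P_k(Z)$. Then $\#x\in I$ and $\#xd\in L_k\setminus\overline I$, so $I$ is not controllable. ∎

## V. Verification with Partial Observations

Both lower bounds of this section use the same plant. Let
$$\Sigma_1=\Theta\cup\{\tau,r,f,d\},\qquad\Sigma_2=\{c,e,0,1,0',1',g,d\},\qquad\Sigma_k=\{a,b,0,1,d\}.$$
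All events are controllable, and the unobservable ones are $\tau,e,0,1,d$. With $V=(c^+\cup e^+)\{00',11'\}^*$, let

$$L(G_1)=\overline{(\Theta\cup\{\tau\})^*d\,r\,d^+f\{d,\tau\}^*},\qquad L(G_2)=\overline{V\,d\,g\,d^*},\qquad L_k=\{a,b,0,1\}^*d^*.\tag{2}$$

Then $G_k=P_k(G_1)\|P_k(G_2)$. Before its first $d$, each subsystem can still produce every word of its projected language. Afterwards it can produce any number of further $d$'s. Hence $P_k$ is an observer for the inverse image of $L(G_i)$ in $\Sigma_{i+k}^*$, and it is trivially OCC. These are the structural assumptions of [7, Theorem 17].

Put $U=(\Theta\cup\{0,1,\tau\})^*$, so that $L_1=\overline{U\,d\,r\,d^+f\{d,\tau\}^*}$. Let $\pi$ be the projection onto $\{0,1\}$. For $Z\subseteq\Theta^*$, define
$$R=\overline{Ud}\ \cup\ \{u\,d\,r\,d^m\mid u\in U,\ Q(u)\in Z,\ m\ge0\}.$$

**Lemma 7.** The language $R$ is prefix-closed and normal with respect to $L_1$.

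1. If $Z$ is full, then for every $x\in\{a,b,0,1\}^*$ there is $u\in U\tau$ with $P_k(u)=x$ and $Q(u)\in Z$.
2. If $Z$ is not full, then no language $M$ with $\{a,b\}^*d\subseteq M\subseteq P_k(R)$ is normal with respect to $L_k$.

*Proof.* Prefix-closedness is clear. A word of $L_1$ lies in $R$ exactly if its observation belongs to $\Theta^*\cup Zr$, which gives normality.

For 1), choose $z\in Z$ with the same projection to $\{a,b\}$ as $x$. Insert the letters $0,1$ of $x$ at the appropriate places and append $\tau$.

For 2), choose $x\in\{a,b\}^*$ outside the projection of $Z$. Then $xd\in M$, whereas $xdd\in L_k$ has the same observation and lies outside $P_k(R)\supseteq\overline M$. ∎

We also use the event $\tau$ to hide nondeterminism. Take an NFA with one initial state and no empty moves, and number its states from $1$. A generator of polynomial size simulates its transition under $\sigma$ to state $q$ by reading $\tau^q\sigma$. We call the marked language of this generator the *$\tau$-version* of the NFA's language. Erasing $\tau$ maps it onto the original language, and none of its words ends with $\tau$.

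### A. Prefix-closed specifications

Projecting $K$, enforcing normality, and projecting again may each cost an exponential. For prefix-closed specifications, conditional decomposability saves one of them.

**Lemma 8.** In every instance, the language $W_i=(L_i\|P_k(K))\setminus P_{i+k}(K)$ has an NFA of polynomial size.

*Proof.* With $\{i,j\}=\{1,2\}$, it suffices to show that
$$W_i=L_i\cap P_{i+k}\big(P_{j+k}^{-1}P_{j+k}(K)\setminus K\big),$$
since only the deterministic automaton for $K$ is complemented on the right.

Suppose $P_{j+k}(t)\in P_{j+k}(K)$ and $t\notin K$. Then $P_k(t)\in P_k(K)$, and $P_{i+k}(t)\notin P_{i+k}(K)$ by conditional decomposability. This proves $\supseteq$.

Conversely, let $s\in W_i$. Choose $s'\in P_{j+k}(K)$ with $P_k(s')=P_k(s)$, and merge $s$ and $s'$ into a word $t$. Then $t\notin K$, because $s\notin P_{i+k}(K)$. ∎

**Theorem 9.** For prefix-closed specifications under partial observations, (C1), (C2) and (C3) are decidable in EXPSPACE. Every intermediate condition is EXPSPACE-hard, even for the plant (2).

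*Proof.* We use the sets $\langle s\rangle_L$ of Lemma 14. By that lemma, $L_k\setminus S_k$ has an NFA of exponential size, and
$$T_i=\{s\in L_i\mid\langle s\rangle_{L_i}\cap W_i=\emptyset\}$$
has a generator of exponential size, in view of Lemma 8.

Let $s\in L_i'$. Since $L_i'$ is prefix-closed and CN with respect to $L_i$, we have
$$\langle s\rangle_{L_i'}=\langle s\rangle_{L_i}\subseteq L_i'\subseteq L_i\|P_k(K).$$
This set is therefore contained in $P_{i+k}(K)$ exactly if it avoids $W_i$. Thus $S_i=T_i\|S_k$ and $P_k(S_i)=P_k(T_i)\cap S_k$.

Consequently, $S_k$, $P_k(S_i)$ and $I$ are prefix-closed, and each is a Boolean combination of a constant number of languages with NFAs of exponential size. A violation of (C1), or of $I$ being CN, is found in exponential space by the search in the proof of Lemma 13. Corollary 4 then covers (C2) and (C3).

For the lower bound, take $Z$ from Lemma 16(a). The language $\Theta^*\setminus Z$ has an NFA of polynomial size. Let $F$ be its $\tau$-version, and put
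$$H_1=\overline{Ud}\cup\overline{(U\setminus F)\,d\,r\,d^*},\qquad K=H_1\|L(G_2).$$
Since $x\tau\notin F$ for every $x$, we have $P_k(H_1)=L_k$. By (1), $S_k=L_k$, $S_2=L_2$ and $P_{1+k}(K)=H_1$.

Normality permits $r$ after $ud$ only if no word with observation $Q(u)$ lies in $F$, that is, only if $Q(u)\in Z$. Hence $S_1\subseteq R$. As $R\subseteq H_1$ is normal, $S_1=R$ and $I=P_k(R)$.

By Lemma 7, if $Z$ is full, then $P_k(R)=L_k$, so (C1) and (C2) hold. Otherwise $I$ is not normal. ∎

### B. General specifications

**Theorem 10.** Conditions (C1), (C2) and (C3) are decidable in 2EXPSPACE.

*Proof.* The language $P_k(K)$ has a generator of exponential size. Lemma 15, with no restriction on observations, yields generators for $S_k$ and $Y=Q(\overline{S_k})$ in doubly exponential time.

By normality, $L_i'=L_i\cap Q^{-1}(Y_i)$, where $Y_i$ is the set of observations whose projection to $\Sigma_k$ lies in $Y$. As $L_i'$ is CN with respect to $L_i$, a sublanguage of $L_i'$ is CN with respect to $L_i'$ if and only if it is CN with respect to $L_i$. Therefore
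$$S_i=\sup\mathrm{CN}(P_{i+k}(K)\cap Q^{-1}(Y_i),L_i).$$
The bound of Lemma 15 is polynomial in the size of the generator for $Y_i$. So $S_i$ is also computed in doubly exponential time, and Lemma 13 completes the proof. ∎

The matching lower bound uses marking to express a disjunction. After $r$, supervisor 1 can reach a marked word by an odd or by an even number of $d$'s, and each parity requires a different test to succeed. Normality demands that one of the tests succeeds for every word consistent with the observation. Subsystem 2 carries out one test, and its supervisor ensures that both sides can agree on a parity.

**Theorem 11.** Under partial observations, every intermediate condition is 2EXPSPACE-hard, even for the plant (2).

*Proof.* Take $h$, $Z$ and the NFA from Lemma 16(b), and let $F$ be the $\tau$-version of the language of that NFA. For $1\le j\le h$, let $B_j$ be the set of binary words of length $2h$ that differ at positions $j$ and $h+j$. Let $B_j=\emptyset$ for $j>h$, and let $B=\bigcup_jB_j$. Then

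$$z\in Z\iff\text{every }u\in U\text{ with }Q(u)=z\text{ satisfies }u\notin F\text{ or }\pi(u)\in B.\tag{3}$$

*Step 1: the specification.* Call $v\in V$ *truthful* if either it contains exactly $j\ge1$ letters $c$ and $\pi(v)\in B_j$, or it contains exactly $j\ge1$ letters $e$ and $\pi(v)\notin B_j$. With $u\in U$ and $m\ge0$, define
$$H_1=\overline{Ud}\ \cup\ \{u\,d\,r\,d^m\mid m\text{ is even or }u\notin F\}\ \cup\ U\,d\,r\,d^+f\,d^*,$$
$$H_2=\overline{Vd}\ \cup\ \{v\,d\,g\,d^m\mid v\text{ is truthful, and }(m=0,\ m\text{ is odd, or }v\text{ begins with }c)\}.$$
Both have generators of polynomial size. Hence so does $K=H_1\|H_2$, which is conditionally decomposable and contained in the plant language.

Consider a word of $\overline{H_1}\|\overline{H_2}$. If it has at most one $d$, it belongs to $K$. Otherwise, append $f$ unless it has already occurred, and then append $d$ if needed to make the number of $d$'s after $g$ odd. The result belongs to $K$. Thus $\overline K=\overline{H_1}\|\overline{H_2}$ is conditionally decomposable, and we have an instance.

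*Step 2: the language $S_k$.* The words with $f$ show that $P_k(H_1)=L_k$. Every binary word is $\pi(v)$ for some truthful $v$, and such a $v$ can begin with $c$ exactly if the binary word is in $B$. Hence $H_2\|L_k$ projects onto
$$J=\{x\,d^\ell\mid x\in\{a,b,0,1\}^*,\text{ and }(\ell=1,\ \ell\text{ is even, or }\pi(x)\in B)\}.$$
By (1),
$$P_k(K)=J,\qquad P_{1+k}(K)=H_1\|J,\qquad P_{2+k}(K)=H_2\|L_k.$$
Since $\overline J=L_k$, we obtain $S_k=J$ and $L_i'=L_i$.

*Step 3: the language $S_2$.* The observation of $v\in V$ reveals $\pi(v)$ and the number of $c$'s, but not the number of $e$'s. Call $v$ *sound* if all words of $V$ with the same observation are truthful. Explicitly, $v$ is sound if it begins with $c$ and is truthful, or if it begins with $e$ and $\pi(v)\notin B$.

Let $H_2^\circ$ be $H_2$ with "truthful" replaced by "sound". A normal sublanguage of $H_2\|L_k$ can allow $g$ only after a sound $v$. Conversely, the closure of $H_2^\circ\|L_k$ consists of the words of $L_2$ without $g$ and those in which $g$ follows a sound $v$. This is a property of the observation. Hence $S_2=H_2^\circ\|L_k$.

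Every binary word is $\pi(v)$ for some sound $v$, and a sound $v$ begins with $c$ exactly if $\pi(v)\in B$. Therefore $P_k(S_2)=J$.

*Step 4: the language $S_1$.* Write $K_1=H_1\|J$. It contains $\overline{Ud}\cup Udr$. For $m\ge1$,

$$u\,d\,r\,d^m\in K_1\iff(m\text{ is even and }\pi(u)\in B)\text{ or }(m\text{ is odd and }u\notin F).\tag{4}$$

No word of $\overline{S_1}$ contains $f$, because appending the unobservable $\tau$ would stay in $L_1$ and leave $\overline{K_1}$.

Suppose $udr\in\overline{S_1}$, and let $u'\in U$ satisfy $Q(u')=Q(u)$. By normality, $u'drd\in\overline{S_1}$, so this word has an extension in $K_1$ without $f$. By (4), $\pi(u')\in B$ or $u'\notin F$. Now (3) gives $Q(u)\in Z$. Thus $\overline{S_1}\subseteq R$.

Conversely, by (3) and (4), every word of $R$ extends to a word of $R\cap K_1$. So $R\cap K_1$ has the closure $R$, which is normal. We conclude that
$$S_1=R\cap K_1,\qquad\overline{S_1}=R.$$

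*Step 5: the supervisors are nonconflicting.* A word of $\overline{S_1}\|\overline{S_2}$ with at most one $d$ belongs to $S_1\|S_2$. Any other word projects to $u\,d\,r\,d^m$ on $\Sigma_{1+k}$ and to $v\,d\,g\,d^m$ on $\Sigma_2$, where $m\ge1$, $Q(u)\in Z$, $v$ is sound, and $\pi(u)=\pi(v)$.

If $\pi(u)\in B$, then $v$ begins with $c$, and we append $d$ if needed to make $m$ even. If $\pi(u)\notin B$, then $u\notin F$ by (3), and we make $m$ odd. In both cases (4) and Step 3 show that the result lies in $S_1\|S_2$.

*Step 6: correctness.* Suppose $Z$ is full, and let $xd^\ell\in J$. If $\ell\le1$, this word belongs to $S_1$. If $\ell\ge2$, take $u$ from Lemma 7. It ends with $\tau$, so $u\notin F$, and hence $u\,d\,r\,d^{\ell-1}\in R\cap K_1$. Thus $P_k(S_1)=P_k(S_2)=S_k=J$. This gives (C1), and together with Step 5 it gives (C2).

If $Z$ is not full, then $\{a,b\}^*d\subseteq I\subseteq P_k(R)$, and $I$ is not normal by Lemma 7. ∎

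The space hierarchy theorem now gives bounds that depend on no unproved hypothesis.

**Corollary 12.** No intermediate condition is decidable in polynomial space under complete observations, or in exponential space under partial observations with arbitrary specifications. ∎

All three reductions satisfy $\overline{S_k}=L_k$. Their languages $S_1,S_2$ therefore coincide with those of the relaxed framework [9], which omits $S_k$. The lower bounds thus also hold for the hypothesis of [9, Theorem 13].

## VI. Conclusion

We have determined the complexity of conditions (C1) and (C2) of [7] and of the exact condition (C3). In each of the four settings, the exact condition belongs to the same complexity class as the sufficient ones, and no intermediate condition is easier. Under partial observations, the lower bounds survive a five-event coordinator, the observer property and OCC. These are worst-case statements. They leave room for cheap sufficient conditions, but a sufficient condition decidable in polynomial space must fail on some instances that satisfy both (C1) and (C2).

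## References

[1] R. D. Brandt, V. Garg, R. Kumar, F. Lin, S. I. Marcus, and W. M. Wonham, "Formulas for calculating supremal controllable and normal sublanguages," *Systems Control Lett.*, vol. 15, 1990.

[2] C. G. Cassandras and S. Lafortune, *Introduction to Discrete Event Systems*, 2nd ed. Springer, 2008.

[3] H. Cho and S. I. Marcus, "On supremal languages of classes of sublanguages that arise in supervisor synthesis problems with partial observation," *Math. Control Signals Systems*, vol. 2, 1989.

[4] J. Komenda and T. Masopust, "Distributed computation of supremal conditionally controllable sublanguages," *Internat. J. Control*, vol. 89, pp. 424–436, 2016.

[5] J. Komenda, T. Masopust, and J. H. van Schuppen, "Synthesis of controllable and normal sublanguages for discrete-event systems using a coordinator," *Systems Control Lett.*, vol. 60, 2011.

[6] ——, "Supervisory control synthesis of discrete-event systems using a coordination scheme," *Automatica*, vol. 48, 2012.

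[7] ——, "Maximally permissive coordination supervisory control – towards necessary and sufficient conditions," arXiv:1403.4762, 2014.

[8] ——, "Coordination control of discrete-event systems revisited," *Discrete Event Dyn. Syst.*, vol. 25, 2015.

[9] ——, "A relaxed framework for coordination control of discrete-event systems," arXiv:1501.07859, 2015.

[10] J. Komenda and J. H. van Schuppen, "Coordination control of discrete-event systems," in *Proc. WODES*, 2008.

[11] T. Masopust and X. Yin, "Complexity of detectability, opacity and A-diagnosability for modular discrete event systems," *Automatica*, vol. 101, 2019.

[12] A. R. Meyer and L. J. Stockmeyer, "The equivalence problem for regular expressions with squaring requires exponential space," in *Proc. SWAT*, 1972.

[13] S. Miao, J. Komenda, T. Masopust, and Y. Ji, "Supervisory control under partial observation: Where observation consistency becomes decidable," arXiv:2609.27899, 2026.

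[14] P. J. Ramadge and W. M. Wonham, "The control of discrete event systems," *Proc. IEEE*, vol. 77, 1989.

[15] L. J. Stockmeyer, "The complexity of decision problems in automata theory and logic," Ph.D. dissertation, MIT, 1974.

## Appendix

Lemma 13 is standard. Lemmas 14 and 15 adapt the constructions of [1] and [3], and Lemma 16 uses the techniques of [12] and [15].

**Lemma 13.** Given generators for $S_k,S_1,S_2$, each of (C1), (C2) and (C3) is decidable in space polynomial in their size and the size of the instance.

*Proof.* Nonconflictingness is a reachability test in the product of the trimmed generators. By Corollary 4, everything else is a test of inclusion, controllability or normality between languages with NFAs of polynomial size.

A violation of inclusion or controllability is witnessed by one word. A violation of normality is witnessed by two words with the same observation. Guess the witnesses letter by letter, reading the observable letters of the two words together, and store only the current sets of NFA states. Savitch's theorem removes the nondeterminism. ∎

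**Lemma 14.** For a prefix-closed $L$ and $s\in L$, let $\langle s\rangle_L=L\cap Q^{-1}\big(\overline{Q(s)}\,\Sigma_u^*\big)$. This is the least prefix-closed CN sublanguage of $L$ containing $s$. Hence, for a prefix-closed $M$,
$$\sup\mathrm{CN}(M,L)=\{s\in L\mid\langle s\rangle_L\subseteq M\}.$$
For $W\subseteq L$, the set $\{s\in L\mid\langle s\rangle_L\cap W\ne\emptyset\}$ has an NFA of size polynomial in the sizes of NFAs for $W$ and $L$.

*Proof.* It is immediate that $\langle s\rangle_L$ is prefix-closed and CN. Each of its words has the form $s_0\sigma_1\cdots\sigma_m$, where $Q(s_0)$ is a prefix of $Q(s)$ and each $\sigma_i$ is uncontrollable or unobservable. A prefix-closed CN language containing $s$ contains $s_0$ by normality. It then contains each successive extension by controllability or normality. This proves minimality, and the formula follows.

For the last claim, take an NFA for $Q(W)$ and make final every state from which a final state is reachable by uncontrollable events. Concatenate its language with $\Sigma_o^*$, apply $Q^{-1}$, and intersect with $L$. ∎

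**Lemma 15.** Let $M\subseteq L$, with $L$ prefix-closed, be recognized by complete deterministic automata whose product has $p$ states. Let $Y\subseteq\Sigma_o^*$ be prefix-closed and recognized by a complete deterministic automaton with $q$ states. Put $S=\sup\mathrm{CN}(M\cap Q^{-1}(Y),L)$. Then generators for $S$ and $Q(\overline S)$ are computable in time polynomial in $q2^p$ and the alphabet size.

*Proof.* Call a state of the product an $L$-state or an $M$-state if it accepts for the respective language. The *class* of a word $s$ is $(X,y)$, where $X$ is the set of product states reached by words with observation $Q(s)$, and $y$ is the state of the automaton for $Y$ after $Q(s)$. The *type* of $s$ is $(x,X,y)$, where $x$ is the product state reached by $s$. Classes form a deterministic automaton on observations, and types form one on words.

Call a set $\mathcal C$ of classes *good* if, for every $(X,y)\in\mathcal C$, the state $y$ is accepting and every $L$-state $x\in X$ satisfies the following:

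1. Each uncontrollable event leading from $x$ to an $L$-state leads from $(x,X,y)$ to a type whose class is in $\mathcal C$.
2. A type whose first component is an $M$-state is reachable from $(x,X,y)$ through types whose classes are in $\mathcal C$.

The largest good set $\mathcal C$ is obtained by repeatedly deleting violating classes. Let $L'$ consist of the words of $L$ all of whose prefixes have classes in $\mathcal C$. This language is normal, is controllable by 1), and equals $\overline{L'\cap M}$ by 2). Also $Q(L')\subseteq Y$. Hence $L'\cap M\subseteq S$.

Conversely, let $(X,y)$ be the class of a word of $\overline S$. By normality, every $L$-state in $X$ is reached by a word of $\overline S$ with the same observation. So the classes of the words of $\overline S$ form a good set, and $S=L'\cap M$.

The required generators are the type and class automata restricted to $\mathcal C$. We mark the types with an $M$-state and the classes containing an $L$-state, respectively. ∎

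**Lemma 16.** There is a fixed alphabet $\Theta\supseteq\{a,b\}$ for which the following hold.

(a) Given complete deterministic automata $A_1,\dots,A_p$ over $\Theta$, with $p\ge2$, it is EXPSPACE-hard to decide whether $Z=\bigcap_jL_m(A_j)$ is full.

(b) Let $h\ge1$ be given in unary, and let $B$ be the set of words $y_1y_2$ with $y_1,y_2\in\{0,1\}^h$ and $y_1\ne y_2$. Given an NFA over $\Theta\cup\{0,1\}$, let $Z$ consist of those $z\in\Theta^*$ for which every accepted word $u$ with projection $z$ to $\Theta$ satisfies $\pi(u)\in B$. It is 2EXPSPACE-hard to decide whether $Z$ is full.

*Proof.* Put $N=2^h$ in case (a) and $N=2^{2^h}$ in case (b). Fix a deterministic one-tape machine deciding a complete problem of the respective class. Given an input, choose $h$ polynomial in its length so that the computation fits into $N$ cells without visiting the first or last one.

Write each configuration as a word of length $N$ over a fixed alphabet $\Gamma$, repeating the final configuration forever. Their concatenation $w=w_1w_2\cdots$ is determined by
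$$w_1\cdots w_{N+1}=\alpha\sqcup\cdots\sqcup,\qquad w_{t+N+1}=\rho(w_t,w_{t+1},w_{t+2})\quad(t\ge1).$$
Here $\sqcup$ is the blank, $\alpha$ encodes the input, and $\rho$ is a fixed function. We may assume that the machine accepts exactly if a distinguished symbol $\top$, absent from $\alpha$, occurs in $w$.

Call $x\in\Gamma^*$ *faulty* if one of the following holds, where $\beta,\gamma\in\Gamma$:

- (F0) $x$ does not begin with $\alpha$ or does not contain $\top$.
- (F1) $x$ has a prefix $y\gamma$ with $|\alpha|\le|y|\le N$ and $\gamma\ne\sqcup$.
- (F2) $x$ has a factor $\beta y\gamma$ with $|y|=N$ and $\gamma\ne\rho(\beta,y_1,y_2)$, where $y_1,y_2$ are the first two letters of $y$.

The words that are not faulty are exactly the prefixes of $w$ containing $\top$. Thus all words are faulty if and only if the machine rejects.

*Certificates.* In case (a), the *numeral* of $0\le i<N$ consists of the $h$ binary *value digits* of $i$, least significant first. In case (b), it consists of $2^h$ *cells*. Cell number $q$, for $0\le q<2^h$, contains $q$ written in $h$ *address digits*, followed by the value digit of $i$ of weight $2^q$. Digits are fresh letters, different from $0$ and $1$.

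To *measure* a nonempty factor $y$, insert the numeral of $i-1$ after its $i$th letter, for every $i$. This is possible exactly if $|y|\le N$. Moreover, $|y|=N$ exactly if all value digits of the last numeral are ones.

Pad $\Gamma$ to size $2^\kappa$ and fix a bijective code $\Gamma\to\{a,b\}^\kappa$. A *certificate* is obtained from a faulty word in three steps:

1. Measure the factor $y$ in cases (F1) and (F2). Insert nothing in case (F0).
2. Write before each letter of $\Gamma$ its code.
3. Append any word over $\{a,b\}$ shorter than $\kappa$.

Let $Z$ be the set of certificates. Every word over $\{a,b\}$ splits uniquely into codes and a remainder shorter than $\kappa$. Hence $Z$ is full if and only if the machine rejects. Both complexity classes are closed under complement, so it remains to describe $Z$ as claimed. We take for $\Theta$ all letters used in the two cases.

*Case (a).* One automaton of polynomial size checks everything except the increments. It verifies the codes, and that numerals have $h$ digits and follow the letters of a single factor. It verifies that the first numeral is zero and that no numeral before the last consists of ones. Finally, it verifies (F0) if there is no numeral, and (F1) or (F2) otherwise. In doing so it omits "$|y|\le N$" and replaces "$|y|=N$" by "the last numeral consists of ones".

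For each $j\le h$, a further automaton checks every pair of consecutive numerals. Digit $j$ of the second must equal digit $j$ of the first, complemented exactly if all lower digits of the first are ones. The intersection of these $h+1$ languages is $Z$.

*Case (b).* As in case (a), polynomially many automata check everything except the increments of the value digits. This includes the requirement that the addresses in each numeral run from $0$ to $2^h-1$. The NFA accepts every word over $\Theta$ rejected by one of these automata. Such a word has $\pi(u)=\varepsilon\notin B$.

In addition, the NFA may guess a cell in one numeral and a cell in the next. It requires each address digit of these two cells to be followed by its copy from $\{0,1\}$, and allows no other occurrence of $0$ or $1$. It computes an expected digit: the value digit of the first cell, complemented exactly if all earlier value digits of that numeral are ones. It accepts if the value digit of the second cell differs from the expected one.

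Suppose $z$ passes the deterministic checks. For an accepted $u$ projecting to $z$, the word $\pi(u)$ is the concatenation of the two addresses. It lies outside $B$ exactly if they are equal. Hence an accepted $u$ projecting to $z$ with $\pi(u)\notin B$ exists exactly if some increment in $z$ is wrong, that is, exactly if $z\notin Z$. ∎
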